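\documentclass{article}

\usepackage{amsmath, amsthm, amssymb, hyperref}

\title{Coherent XPL: Model checking probabilistic \\ transition systems beyond separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\diam}[1]{\langle #1 \rangle}
\newcommand{\fpe}{\mathit{FPE}}
\newcommand{\ppa}{\mathit{PPA}}
\newcommand{\grp}{\mathit{GRP}}
\newcommand{\true}{\mathsf{tt}}
\newcommand{\false}{\mathsf{ff}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\pri}{\mathsf{pri}}
\newcommand{\law}{\mathsf{law}}
\newcommand{\val}{\mathsf{Pr}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Od}{\mathit{Od}}
\newcommand{\Ev}{\mathit{Ev}}

\begin{document}

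\maketitle

\begin{abstract}
XPL is a probabilistic logic, built on the modal mu-calculus, for branching systems with internal nondeterminism. Its model checking problem is undecidable, but Gorlin and Ramakrishnan showed it decidable for separable, alternation-free formulae. We replace separability by a weaker decidable condition, \emph{coherence}, which constrains a formula only at the points where the scheduler has a choice. For a finite system with rational probabilities and a coherent formula of any alternation depth, the optimal probability is a computable algebraic number. The same holds with two opposing schedulers. This result contains the separable case, objectives given by game automata, and the probabilistic Rabin tree theorem for systems without nondeterminism. We also prove a matching dichotomy. A fragment generated by finitely many monotone modal connectives, together with case distinctions and fixed points, has decidable model checking if and only if all its formulae are coherent on all finite systems.
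\end{abstract}

\section{Introduction}

An execution of a probabilistic labeled transition system (PLTS) is a tree. It branches over the actions present at each state. For each action, a scheduler selects a distribution, from which the next state is drawn. The logic XPL of Gorlin and Ramakrishnan~\cite{xpl,sepgpl}, which extends GPL~\cite{gpl}, describes sets of such trees by $\mu$-calculus formulae. Model checking compares a threshold with the \emph{probabilistic value} of a formula, that is, the supremum of its probability over all schedulers.

This problem is undecidable~\cite{xpl,ps16}, and two kinds of restriction are known to help. The first restricts the formula. The main theorem of~\cite{xpl} gives decidability for alternation-free \emph{separable} formulae, in which the obligations on each subtree can always be grouped into one formula. Game automata obey a similar restriction and allow alternation~\cite{mio,gmms,mm}. The second restricts the system. When there is no nondeterminism, Niwi\'nski, Parys and Skrzypczak~\cite{nps} compute the probability of any regular tree property.

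In this paper we prove one theorem that covers both cases, as well as their recursive mixture. Its hypothesis, \emph{coherence}, compares a proof of the formula on one execution with a refutation on another. At each nondeterministic choice that both inspect, they must inspect a common subformula, and they must not share an infinite chain of such choices. Between choices the formula is unrestricted, and the parts of an execution that lie between choices may be infinite.

\medskip
\noindent
\textbf{Contributions and Significance:}\quad
All systems below are finite and have rational probabilities. As in~\cite{xpl}, formulae are guarded, and a scheduler is deterministic and sees the path from the root.

We show that the probabilistic value of a coherent formula, of any alternation depth, is algebraic and computable (Theorem~\ref{thm:main}). If the choices are divided between a maximizer and a minimizer, the resulting game has a value, which is again algebraic and computable. For a formula that is not coherent, the same procedure returns an upper bound.

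Coherence is decidable, and separable formulae are coherent on every PLTS (Sect.~\ref{sec:coh}). The extension is strict, even without alternation and even up to logical equivalence (Example~\ref{ex:odd}). It includes termination of multi-exit recursive MDPs whose nondeterministic nodes lie in single-exit components.

Finally, we classify the fragments of XPL generated by finite sets of monotone modal connectives. Each either consists of formulae that are coherent on every PLTS or has an undecidable model checking problem (Theorem~\ref{thm:dich}). Dropping either clause of coherence also leads to undecidability (Theorem~\ref{thm:both}). Section~\ref{sec:concl} discusses the earlier work on which the proofs draw.

%---------------------------------------------------------------------
\section{Preliminaries}\label{sec:prelim}

We recall PLTSs and XPL from~\cite{xpl}, in a form suited to arguments about games.

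\subsection{Probabilistic Labeled Transition Systems}

A PLTS $L$ has a finite set $S$ of states, each labeled with propositions, and a finite set $Act$ of actions. For each $s\in S$ and $a\in Act$, it has a finite set $D(s,a)$ of rational distributions on $S$. The action $a$ is \emph{present} at $s$ if $D(s,a)\neq\emptyset$.

Fix a start state $s_0$. We define \emph{ports} and \emph{computations} together.
\begin{itemize}
\item The empty word $\varepsilon$ is a port, and $D(\varepsilon)$ contains only the point distribution on $s_0$.
\item A \emph{successor} of a port $u$ is a state $s$ in the support of a member of $D(u)$. Then $us$ is a computation, with $\last(us)=s$.
\item If $\sigma$ is a computation and $a$ is present at $\last(\sigma)$, then $\sigma a$ is a port, with $D(\sigma a)=D(\last(\sigma),a)$.
\end{itemize}
Ports are ordered by the prefix relation. A port $u$ is a \emph{choice} if $|D(u)|\geq2$.

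A \emph{sample} $\omega$ assigns a successor $\omega(u)$ to every port $u$. Its \emph{outcome} $T(\omega)$ is the least set of computations that contains $s_0$ and, with each $\sigma$, contains $\sigma a\,\omega(\sigma a)$ for every $a$ present at $\last(\sigma)$. Outcomes are the maximal d-trees of~\cite{xpl}. A \emph{scheduler} $\gamma$ selects $\gamma(u)\in D(u)$ for every port. It defines the complete measure $\PP^\gamma$ under which the $\omega(u)$ are independent with laws $\gamma(u)$.

\subsection{XPL Syntax}

State formulae $\phi$ and fuzzy formulae $\psi$ are given by
\begin{align*}
\phi &::= \true \mid \false \mid A \mid \neg A \mid \phi\land\phi \mid \phi\lor\phi \mid \val_{\bowtie p}\psi,\\
\psi &::= \phi \mid X \mid \psi\land\psi \mid \psi\lor\psi \mid \diam a\psi \mid [a]\psi,
\end{align*}
where $A$ is a proposition, $p$ is rational and $\mathord{\bowtie}\in\{<,\leq,\geq,>\}$. We write fixed points as equations. A fuzzy formula comes with one equation $X=\psi_X$ and one \emph{priority} in $\mathbb N$ for each of its finitely many variables. A formula with binders is put in this form by giving odd priorities to $\mu$-variables, even priorities to $\nu$-variables, and larger priorities to outer binders. The argument of $\val$ has its own equations. Unlike~\cite{xpl}, we allow arbitrary alternation.

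Formulae are \emph{guarded}: repeatedly replacing each variable $X$ that is not under a modality by $\psi_X$ terminates. The result of this replacement on $\chi$, written $\fpe(\chi)$, is an and-or tree whose leaves are state formulae and modal formulae. State formulae, and modalities applied to $\true$ or $\false$, are called \emph{non-probabilistic}. Their truth depends on the current state alone. Except in Corollary~\ref{cor:dec}, we treat the state subformulae of a fuzzy formula as propositions.

\subsection{XPL Semantics}

A formula $\chi$ is \emph{settled} at $s$ if $\fpe(\chi)$ simplifies to $\true$ or $\false$ after evaluating, at $s$, its non-probabilistic leaves and its modal leaves with absent actions.

The \emph{evaluation game} of $\psi$ on $T(\omega)$ is played by Eve and Adam. A position is a pair $(\sigma,\chi)$, where $\sigma\in T(\omega)$ and $\chi$ is a subformula of $\psi$ or of one of its equations. Play starts at $(s_0,\psi)$. If $\chi$ is settled at $\last(\sigma)$, the play ends, and Eve wins iff the value is $\true$. Otherwise:
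\begin{itemize}
\item Eve picks an operand of a disjunction, and Adam picks an operand of a conjunction;
\item a variable $X$ is replaced by $\psi_X$;
\item from $(\sigma,\diam a\chi')$ or $(\sigma,[a]\chi')$, the play \emph{crosses the port $\sigma a$ with $\chi'$} and moves to $(\sigma a\,\omega(\sigma a),\chi')$.
\end{itemize}
Eve wins an infinite play iff the largest priority seen infinitely often is even. By convention, every play crosses $\varepsilon$ with $\psi$.

An outcome satisfies $\psi$ iff Eve wins this game. This is the standard game semantics of the $\mu$-calculus, and the winner has a positional winning strategy~\cite{ej,an}. Stopping at settled positions does not change the winner. We write $\PP^\gamma(\psi)$ for the probability that $T(\omega)$ satisfies $\psi$, and put
\[
\val_{L,s_0}(\psi)=\sup_\gamma\PP^\gamma(\psi).
\]
The state $s_0$ satisfies $\val_{\bowtie p}\psi$ iff $\val_{L,s_0}(\psi)\bowtie p$.

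We use three facts about monadic second-order logic (MSO) on trees.
\begin{enumerate}
\item[(R1)] MSO-definable tree languages are \emph{regular}, i.e., effectively recognized by parity tree automata. The MSO theory of the unfolding of a finite graph is decidable~\cite{thomas}.
\item[(R2)] An MSO-definable set of finite (or infinite) paths from the root of such an unfolding is effectively recognized by a deterministic finite (or parity) word automaton.
\item[(R3)] Regular tree languages are universally measurable~\cite{gmms}.
\end{enumerate}
For (R2), a word automaton guesses the run of a tree automaton along the path. The subtrees beside the path have finitely many isomorphism types, and (R1) determines which states accept each of them. The word automaton is then determinized~\cite{thomas}. By (R3), $\PP^\gamma(\psi)$ is well defined.

%---------------------------------------------------------------------
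\section{Coherent XPL}\label{sec:coh}

Fix $L$, $s_0$ and $\psi$. A \emph{proof} is an outcome together with a positional winning strategy of Eve on it. A \emph{refutation} is an outcome together with a positional winning strategy of Adam. For a proof or refutation $\rho$ and a port $u$, let $\rho(u)$ be the set of formulae with which plays consistent with $\rho$ cross $u$. We say that $\rho$ \emph{visits} $u$ if $\rho(u)\neq\emptyset$. The visited ports are closed under prefixes.

\begin{definition}[Coherence]\label{def:coh}
The formula $\psi$ is \emph{coherent} at $s_0$ in $L$ if, for every proof $\rho$ and every refutation $\rho'$:
\begin{enumerate}
\item[(C1)] $\rho(u)\cap\rho'(u)\neq\emptyset$ for every choice $u$ that both visit;
\item[(C2)] there is no infinite chain of choices that both visit.
\end{enumerate}
\end{definition}

An outcome with a positional strategy is a finite tuple of sets of nodes in the unfolding of $L$. Being a proof, being a refutation, and the relation $\chi\in\rho(u)$ are expressible in MSO. Hence coherence is decidable, by (R1).

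If $L$ has no choices, every formula is coherent. If all priorities are odd, a proof allows only finite plays. By K\"onig's lemma it then visits finitely many ports, so (C2) holds.

\begin{example}[Coherent formula with no separable equivalent]\label{ex:odd}
Take states $s$, $t$, $g$ and $z$, with start state $s$ and with $\mathit{Goal}$ true only at $g$. At $t$, each of the actions $a$ and $b$ leads to $s$ or $t$ with equal probability. At $s$ there is one action, $c$, with
\[
D(s,c)=\{\tfrac23 g+\tfrac13 z,\ \ \tfrac12 g+\tfrac14 s+\tfrac14 t\}.
\]
No other actions are present. Consider the least fixed point equations
\begin{align*}
\Od&=\mathit{Goal}\lor\diam c\Od\lor(\diam a\Ev\land\diam b\Od)\lor(\diam a\Od\land\diam b\Ev),\\
\Ev&=(\diam a\Ev\land\diam b\Ev)\lor(\diam a\Od\land\diam b\Od).
\end{align*}
Only $\Od$ can cross a choice, and the priorities are odd, so $\Od$ is coherent.

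A separable formula, like a game automaton, depends on the subtree at a given port through a single truth value. Here the subtree at an $a$-port can satisfy $\Od$, $\Ev$ or neither, and suitable $b$-subtrees distinguish all three cases. So no separable formula or game automaton is equivalent to $\Od$ on this system.
\end{example}

\subsection{Separable Formulae Are Coherent}

The definition of separability~\cite[Sect.~3.3]{xpl} uses two further transformations. $\ppa$ deletes the non-probabilistic leaves of an and-or tree. $\grp$ merges modalities with the same action, up to reordering and rebracketing, by the rules
\begin{gather*}
[a]\chi\oplus[a]\chi'\to[a](\chi\oplus\chi'),\qquad
\diam a\chi\oplus\diam a\chi'\to\diam a(\chi\oplus\chi'),\\
[a]\chi\land\diam a\chi'\to\diam a(\chi\land\chi'),
\end{gather*}
where $\oplus\in\{\land,\lor\}$. We need only the following consequence of that definition. If $\chi$ is separable, then the modal leaves of $\grp(\ppa(\fpe(\chi)))$ have distinct actions, and their bodies are separable.

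The \emph{joint play} of a proof and a refutation follows both strategies for as long as it stays in both outcomes. It can neither reach a settled position there nor stay there forever, because both players would then win it.

\begin{lemma}[Joint play]\label{lem:joint}
Suppose that, for every proof and refutation, the joint play crosses every port that both visit. Then $\psi$ is coherent.
\end{lemma}
\begin{proof}
The formula with which the joint play crosses a choice witnesses (C1). A violation of (C2) would make the joint play infinite.
\end{proof}

\begin{theorem}[Separability implies coherence]\label{thm:sep}
A separable formula is coherent at every state of every PLTS.
\end{theorem}
\begin{proof}
Let a proof $\rho$ and a refutation $\rho'$ both visit $u=s_0a_1\cdots s_{n-1}a_n$. We build a finite and-or tree in $n$ rounds. Round $1$ produces $\fpe(\psi)$. Round $i+1$ replaces each probabilistic leaf of round $i$ that has action $a_i$ by $\fpe$ of its body. Call the probabilistic leaves of round $n$ with action $a_n$ \emph{targets}, and call all other remaining probabilistic leaves \emph{side leaves}. A play follows a branch of this tree until it ends, leaves the path at a side leaf, or crosses $u$ at a target.

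We claim that, for a side leaf $z$, the connective at the lowest common ancestor of $z$ and a target does not depend on the target. Put $\chi_0=\psi$, and let $\chi_i$ be the body of the $a_i$-modality in $\grp(\ppa(\fpe(\chi_{i-1})))$. By induction, this modality is unique and $\chi_i$ is separable. Deleting leaves, reordering, rebracketing and merging modalities all preserve the connective at which two surviving occurrences meet. Suppose that $z$ arises in round $i$. In the $i$th grouped formula, the occurrences from which the targets descend all lie inside the one $a_i$-modality, while $z$ lies outside it. They therefore meet $z$ at the same node, which proves the claim.

Now $\rho$ allows a play to some target $x$, and $\rho'$ allows a play to some target $y$. Suppose that the joint play reaches a side leaf $z$. Since $\rho$ allows both $x$ and $z$, they meet at a conjunction. Since $\rho'$ allows both $y$ and $z$, they meet at a disjunction. This contradicts the claim. So the joint play crosses $u$, and Lemma~\ref{lem:joint} applies.
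\end{proof}

%---------------------------------------------------------------------
\section{Model Checking Coherent Formulae}\label{sec:modchk}

We first cut outcomes at their choices and show that one bit of information per choice suffices. We then express the value as a nested fixed point over finitely many real variables. Last, we define that fixed point in the theory of the reals.

It costs nothing to allow two schedulers. Let each pair $(s,a)$ be owned by Max or by Min, and let each port have the owner of its last pair; the root belongs to Max. A scheduler is then a pair $\gamma=(\gamma_1,\gamma_2)$ of selections at the ports of Max and of Min. In XPL, Max owns everything.

\subsection{Certificates}

A \emph{cut} is a choice or the root $\varepsilon$. For a cut $u$, let $N(u)$ be the set of minimal cuts that strictly extend $u$. This set is countable and may be infinite. The \emph{zone} of $u$ consists of the ports that have $u$, but no member of $N(u)$, as a prefix. No port of the zone other than $u$ is a choice. A \emph{branch} is an infinite sequence $u_0=\varepsilon,u_1,\dots$ with $u_{i+1}\in N(u_i)$. It is \emph{good} if a single proof visits all its members. Put
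\[
\mathcal E(u)=\{\rho(u)\mid \rho\text{ is a proof that visits }u\}.
\]

Given a sample $\omega$, a formula $\chi$ and a set $B\subseteq N(u)$, the \emph{local game} starts at $(u\,\omega(u),\chi)$ and follows the rules of the evaluation game, with one change. On crossing some $v\in N(u)$, the play ends, and Eve wins iff $v\in B$. Define the Boolean function $f_u$ by
\begin{multline*}
f_u(\omega,B)=1 \iff \text{there is }R\in\mathcal E(u)\text{ such that}\\
\text{Eve wins the local game for every }\chi\in R.
\end{multline*}
This function is monotone in $B$ and depends on $\omega$ only in the zone of $u$. It is an MSO property of a labeled tree that depends continuously on $(\omega,B)$, so it is universally measurable by (R3).

\begin{definition}[Certificate]
A \emph{certificate} for $\omega$ is a set $U$ of cuts such that $\varepsilon\in U$, $f_u(\omega,U\cap N(u))=1$ for all $u\in U$, and every branch contained in $U$ is good.
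\end{definition}

\begin{lemma}[Certificates]\label{lem:cert}
If $T(\omega)$ satisfies $\psi$, then $\omega$ has a certificate. If $\psi$ is coherent, the converse holds.
\end{lemma}
\begin{proof}
Given a proof $\rho$ on $T(\omega)$, let $U$ be the set of cuts that it visits. For $u\in U$, the strategy $\rho$ wins the local games for $R=\rho(u)$ and $B=U\cap N(u)$. Branches in $U$ are good by definition.

Conversely, let $U$ be a certificate, and suppose that $\rho'$ is a refutation on $T(\omega)$. Let $u\in U$ be visited by $\rho'$, and let $R\in\mathcal E(u)$ witness $f_u(\omega,U\cap N(u))=1$. There is some $\chi\in R\cap\rho'(u)$: this is (C1) at a choice and is trivial at the root. Play Eve's local winning strategy for $\chi$ against $\rho'$. The starting position is reachable under $\rho'$, so a play that crosses no member of $N(u)$ would be won by both players. Hence the play crosses some $v\in N(u)$. Then $v\in U$, since Eve wins, and $\rho'$ visits $v$.

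Starting from $\varepsilon$, we obtain a branch in $U$ that $\rho'$ visits. This branch is good, so some proof visits it too. This contradicts (C2).
\end{proof}

\begin{lemma}[Types]\label{lem:types}
One can compute a deterministic finite automaton that assigns to each port $u$ a state $\kappa(u)$, its \emph{type}, and a map $\pri$ from types to some set $\{0,\dots,d\}$, such that:
\begin{enumerate}
\item $\kappa(u)$ determines $\mathcal E(u)$, and also the last state and action of $u$ (or that $u=\varepsilon$);
\item a branch $(u_i)$ is good iff $\limsup_i\pri(\kappa(u_i))$ is even.
\end{enumerate}
\end{lemma}
\begin{proof}
Read ports as words over $S\times Act$. For each set $R$ of subformulae, $\{u\mid R\in\mathcal E(u)\}$ is MSO-definable. So is the set of infinite paths all of whose ports are visited by one proof. Take the product of the deterministic automata given by (R2). Add components that record the last letter read and the largest priority of the parity automaton since the preceding cut. The latter component is $\pri$.
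\end{proof}

We abbreviate $\pri(\kappa(u))$ to $\pri(u)$, and write $K$ for the set of types of cuts.

\subsection{The Fixed Point Equations}

Let $u$ be a cut, $\delta\in D(u)$ and $r\in[0,1]^{N(u)}$. Write $B\sim r$ for a random subset of $N(u)$ that contains each $v$ with probability $r_v$, independently of the other members and of $\omega$. Let $\Phi_u^\delta(r)$ be the probability that $f_u(\omega,B)=1$ when $B\sim r$, when $\omega(u)$ has law $\delta$, and when the other ports of the zone use their unique distributions. Let $\Phi_u(r)$ be the maximum of $\Phi^\delta_u(r)$ over $\delta\in D(u)$ if Max owns $u$, and the minimum otherwise.

Couple $B\sim r$ and $B'\sim r'$ by one uniform variable for each $v$. Monotonicity of $f_u$ and a union bound give
\begin{equation}\label{eqn:lip}
\Phi_u(r')\leq\Phi_u(r)+\sum_{v\in N(u)}\max(0,r'_v-r_v).
\end{equation}
In particular, $\Phi_u$ is monotone. For $x_0,\dots,x_d\in[0,1]^K$, define $F(x_0,\dots,x_d)\in[0,1]^K$ by
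\[
F(x_0,\dots,x_d)(\kappa(u))=\Phi_u(r),\qquad\text{where } r_v=x_{\pri(v)}(\kappa(v)).
\]
This is well defined: if $\kappa(u)=\kappa(u')$, then $uw\mapsto u'w$ is a type-preserving bijection between the ports that extend $u$ and those that extend $u'$. Let $\xi_i$ be $\nu$ for even $i$ and $\mu$ for odd $i$, and put
\begin{equation}\label{eqn:fix}
x^*=\bigl(\xi_dx_d.\cdots\xi_0x_0.\,F(x_0,\dots,x_d)\bigr)(\kappa(\varepsilon)).
\end{equation}

We will show that $x^*$ is the value of a coherent formula. The next lemma turns local inequalities into a global bound.

\begin{lemma}[Local bounds]\label{lem:inv}
Fix a scheduler $\gamma$, a set $V\ni\varepsilon$ of cuts, and numbers $r_u\in[0,1]$ that are zero for cuts outside $V$. For $u\in V$, let $g_u(\omega,B)$ be a universally measurable Boolean function that is monotone in $B\subseteq N(u)$ and depends on $\omega$ only in the zone of $u$. Suppose that $g_u(\omega,B)=1$ with probability at least $r_u$ when $\omega\sim\PP^\gamma$ and $B\sim r$.

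Then, on an event of probability at least $r_\varepsilon$, there is a set $U$ with $\varepsilon\in U\subseteq V$ and $g_u(\omega,U\cap N(u))=1$ for all $u\in U$.
\end{lemma}
\begin{proof}
Define a decreasing sequence of random sets by $U^0=V$ and
\[
U^{\alpha+1}=\{u\in V\mid g_u(\omega,U^\alpha\cap N(u))=1\},
\]
with intersections at limit ordinals. We claim that, for countable $\alpha$, the event $u\in U^\alpha$ is universally measurable, depends only on ports with prefix $u$, and has probability at least $r_u$. At a successor step, the events $v\in U^\alpha$ for $v\in N(u)$ are independent of one another and of the zone of $u$, so the hypothesis and monotonicity apply. At a limit step, we take a countable decreasing intersection.

For each $u$, these probabilities are nonincreasing in $\alpha$, and so they are constant from some countable ordinal on. There are countably many cuts. Hence $U^{\alpha+1}=U^\alpha$ almost surely for some countable $\alpha$, and we take $U=U^\alpha$.
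\end{proof}

\begin{theorem}[Correctness]\label{thm:correct}
For every $\psi$,
\[
\inf_{\gamma_2}\sup_{\gamma_1}\PP^{(\gamma_1,\gamma_2)}(\psi)\leq x^*.
\]
If $\psi$ is coherent, then also
\[
\sup_{\gamma_1}\inf_{\gamma_2}\PP^{(\gamma_1,\gamma_2)}(\psi)\geq x^*,
\]
and so both quantities equal $x^*$.
\end{theorem}
\begin{proof}
We use an auxiliary game without randomness, following Martin~\cite{martin}. A position is a pair $(u,p)$, with $u$ a cut and $p\in(0,1]$. Eve proposes $r\in[0,1]^{N(u)}$ with $\Phi_u(r)\geq p$. Adam picks $v\in N(u)$ with $r_v>0$, and play continues from $(v,r_v)$. A player who cannot move loses. Eve wins an infinite play iff the largest priority $\pri(v)$ seen infinitely often is even. This is a parity game, so it is determined.

\smallskip\noindent\emph{Step 1: Eve wins from $(\varepsilon,p)$ if $p<x^*$, and Adam wins if $p>x^*$.}
Let $\mathit{Pre}(Z_0,\dots,Z_d)$ be the set of positions at which Eve has a move $r$ such that $(v,r_v)\in Z_{\pri(v)}$ whenever $r_v>0$. Her winning region is $\xi_dZ_d.\cdots\xi_0Z_0.\,\mathit{Pre}(Z_0,\dots,Z_d)$~\cite{ej,an}.

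Consider the sets $Z$ whose section $\{p\mid(u,p)\in Z\}$ is an initial interval of $(0,1]$ that depends only on $\kappa(u)$. This family is closed under $\mathit{Pre}$ and under arbitrary unions and intersections. Let $h(Z)\in[0,1]^K$ list the suprema of the sections, with $\sup\emptyset=0$. Then $h$ sends unions to suprema and intersections to infima. Moreover,
\[
h(\mathit{Pre}(Z_0,\dots,Z_d))=F(h(Z_0),\dots,h(Z_d)).
\]
To see this, put $\bar r_v=h(Z_{\pri(v)})(\kappa(v))$. Every vector $r$ that satisfies the membership conditions in $\mathit{Pre}$ is at most $\bar r$. Since $N(u)$ is countable, such an $r$ can be chosen with $\sum_v(\bar r_v-r_v)$ arbitrarily small. The identity now follows from~(\ref{eqn:lip}). By induction on the nesting and on the ordinal approximants, $h$ sends the winning region to the nested fixed point of $F$. Step~1 follows.

\smallskip\noindent\emph{Step 2: the lower bound.}
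Let $0<p<x^*$, and fix a winning strategy of Eve from $(\varepsilon,p)$. Let $V$ be the set of cuts reached by plays consistent with it. The cuts form a tree, so each $u\in V$ is reached by exactly one partial play, which ends at a position $(u,r_u)$. Put $r_u=0$ outside $V$. Eve's move at $u\in V$ is then $(r_v)_{v\in N(u)}$, so $\Phi_u(r)\geq r_u$. All branches in $V$ are good.

At each of its cuts $u\in V$, let Max select a $\delta$ that maximizes $\Phi_u^\delta(r)$. Whatever Min selects, $\Phi_u^{\gamma(u)}(r)\geq r_u$ holds throughout $V$. Lemma~\ref{lem:inv}, with $g_u=f_u$, gives a certificate with probability at least $p$. If $\psi$ is coherent, Lemma~\ref{lem:cert} yields $\PP^\gamma(\psi)\geq p$.

\smallskip\noindent\emph{Step 3: the upper bound.}
Let $x^*<p\leq1$ and $\eta>0$, and fix a winning strategy of Adam from $(\varepsilon,p)$. Choose numbers $\eta_u>0$ with $\eta_\varepsilon=\eta$ and $\sum_{v\in N(u)}2\eta_v\leq\eta_u$. We build a set $V$ of cuts from the root down. Each $u\in V$ receives a partial play that follows Adam's strategy and ends at a position $(u,p_u)$, starting with $p_\varepsilon=p$.

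Given $u\in V$ and $v\in N(u)$, consider the legal moves $r$ after this partial play that Adam answers with $v$. If there are none, put $t_v=1$ and leave $v$ out of $V$. Otherwise, let $t_v$ be the infimum of their entries $r_v$. Put $v$ in $V$, and extend the play by one of these moves, chosen so that $p_v\leq t_v+\eta_v$.

We have $\Phi_u(t)\leq p_u$. If not, then by~(\ref{eqn:lip}) we could strictly lower every positive entry of $t$, by a small total amount, and obtain a legal move $r$. Adam would answer with some $v$ such that $0<r_v<t_v$, contrary to the definition of $t_v$.

Put $b_u=\min(1,p_u+\eta_u)$ on $V$ and $b_u=1$ elsewhere. For $u\in V$ and $v\in N(u)$ we have $b_v\leq t_v+2\eta_v$, so~(\ref{eqn:lip}) gives $\Phi_u(b)\leq b_u$. At each of its cuts $u\in V$, let Min select a $\delta$ that minimizes $\Phi^\delta_u(b)$. Whatever Max selects, Lemma~\ref{lem:inv} applies to
\[
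r_u=1-b_u,\qquad g_u(\omega,B)=1-f_u(\omega,N(u)\setminus B).
\]
So, with probability at least $1-p-\eta$, there is a set $U'$ with $\varepsilon\in U'\subseteq V$ and $f_u(\omega,N(u)\setminus U')=0$ for all $u\in U'$.

Such a sample has no certificate $U$. If it had one, then by monotonicity of $f_u$, each $u\in U\cap U'$ would have a member of $N(u)$ in $U\cap U'$. This would give a branch in $U\cap U'$. That branch is good, yet it comes from a play that follows Adam's winning strategy, a contradiction. By the first half of Lemma~\ref{lem:cert}, $\PP^\gamma(\psi)\leq p+\eta$.
\end{proof}

\subsection{Solving the Equations}

Zones can be infinite, so the functions $\Phi^\delta_u$ need not give polynomial equations. Call a function \emph{definable} if we can compute a first-order formula of the ordered field of reals that defines its graph. The least and greatest fixed points of a definable monotone map on a cube are definable, uniformly in any parameters.

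We need the theorem of Niwi\'nski, Parys and Skrzypczak with the label probabilities as variables. They state it for fixed probabilities~\cite[Theorem~1.2 and Corollary~1.3]{nps}, so we include a proof. The method, which iterates operators of a single argument and tracks joint laws, is theirs.

\begin{lemma}[Parametric probabilities]\label{lem:nps}
Let the nodes of the full $n$-ary tree be labeled independently according to a distribution $\lambda$ on a finite alphabet. The probability of a given regular tree language is a definable function of $\lambda$.
\end{lemma}
\begin{proof}
A \emph{profile} is a map from labeled trees to a finite lattice. Profiles are ordered pointwise, and a tuple of profiles is a profile. An operator $\Delta$ on profiles is \emph{local} if $\Delta(\tau)(t)$ is a function of the root label of $t$ and of the values of $\tau$ on the $n$ immediate subtrees, monotone in these values. Local operators preserve suprema and infima of nonempty chains. For a parity automaton, the profile that sends $t$ to the set of states accepting $t$ is a nested fixed point of a local operator (\cite{an}; see~\cite[Proposition~4.2]{nps}).

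For a measurable profile $\tau$, let $\law(\tau)$ list the probabilities of $\tau\in I$, where $I$ ranges over the upward closed subsets of the lattice. This point of a cube determines the distribution of $\tau$. The map $\law$ is monotone and preserves limits of countable monotone sequences. Comparable profiles with the same law agree almost everywhere.

Call an operator $G$ \emph{tame} on a class $\mathcal C$ of profiles if there is a monotone map $\hat G$ between cubes, definable with parameter $\lambda$, such that $G\tau$ is measurable and $\law(G\tau)=\hat G(\law(\tau))$ for every measurable $\tau\in\mathcal C$. Tame operators compose. Every operator below computes its value at $t$ from $t$ and the values of its argument on the subtrees of $t$, including $t$ itself.

\smallskip\noindent\emph{(i) Local operators, and monotone maps applied pointwise, are tame on all profiles.}
By independence, the new law is a polynomial in $\lambda$ and the old law. It is monotone on laws, as one sees by replacing one subtree at a time. To extend it to a point $z$ of the cube, take the coordinatewise supremum of its values on all laws below $z$.

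\smallskip\noindent\emph{(ii) Iteration preserves tameness.}
Suppose that $\mathcal C$ is closed under suprema of nonempty chains, that $G\colon\mathcal C\to\mathcal C$ is tame, and that $G\tau\geq\tau$ on $\mathcal C$. Let $G^\infty\tau$ be the limit of the transfinite iterates $\tau^\alpha$ of $G$ from $\tau$. For measurable $\tau$, the laws of the countable iterates are the iterates of $\hat G$ from $z=\law(\tau)$. They stabilize at some countable $\alpha$, with value $\mu w.(z\lor\hat G(w))$. So almost every tree has $\tau^\alpha=\tau^{\alpha+1}$ on all its subtrees, and on such a tree the iteration has stopped. Thus $G^\infty\tau=\tau^\alpha$ almost everywhere, and $G^\infty$ is tame on $\mathcal C$. The order-dual statement has the same proof.

\smallskip\noindent\emph{(iii) Nested fixed points.}
Let $\Lambda$ and $\Delta$ be local, let $\zeta_i\in\{\mu,\nu\}$, and put
\[
\mathit{Sol}(y)=\zeta_mx_m.\cdots\zeta_1x_1.\,\Delta(x_1,\dots,x_m,y).
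\]
We show by induction on $m$ that $y\mapsto(y,\mathit{Sol}(y))$ is tame on the fixed points of $\Lambda$. The lemma follows by letting $y$ range over a one-element lattice. For $m=0$, the map agrees on these fixed points with the local operator $y\mapsto(\Lambda y,\Delta y)$.

For the step, assume that $\zeta_m=\mu$; the other case is dual. Let $H(x,y)$ be the result of the inner $m-1$ fixed points with $x_m=x$, so that $\mathit{Sol}(y)=\mu x.H(x,y)$. Put
\[
J(x,y)=\Delta(x,\dots,x,y),\qquad E(y,x)=(\Lambda y,J(x,y)),
\]
and define two classes, both closed under suprema of nonempty chains:
\begin{align*}
\mathcal C_1&=\{(y,x)\mid y=\Lambda y,\ x\leq J(x,y)\},\\
\mathcal C_2&=\{(y,x)\mid E(y,x)=(y,x),\ x\leq H(x,y)\}.
\end{align*}
The operator $E$ is local, and $E^\infty$ is tame on $\mathcal C_1$ by (i) and (ii). For $(y,h)\in\mathcal C_1$ we have $E^\infty(y,h)=(y,x')$, where $x'$ is the least $z\geq h$ with $J(z,y)\leq z$. We claim that
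\begin{equation}\label{eqn:c2}
h\leq H(x',y)\quad\Longrightarrow\quad(y,x')\in\mathcal C_2.
\end{equation}
Put $h'=H(x',y)$ and $z=x'\land h'$, so that $z\geq h$. Then $J(z,y)\leq J(x',y)=x'$, and $J(z,y)\leq\Delta(h',\dots,h',x',y)=h'$. Hence $J(z,y)\leq z$, which gives $x'\leq z\leq h'$ and proves~(\ref{eqn:c2}). In particular, $E^\infty(y,\bot)\in\mathcal C_2$.

For $(y,x)\in\mathcal C_2$, put $h=H(x,y)$. Since $x\leq h$, we have $h=\Delta(h,\dots,h,x,y)\leq J(h,y)$, so $(y,h)\in\mathcal C_1$. Define $G(y,x)=E^\infty(y,h)=(y,x')$. Then $x\leq h\leq x'$, so $h\leq H(x',y)$, and $G(y,x)\in\mathcal C_2$ by~(\ref{eqn:c2}). The induction hypothesis, with parameter $(y,x)$ and with $E$ in place of $\Lambda$, makes $(y,x)\mapsto(y,x,h)$ tame on $\mathcal C_2$. Hence $G$ is tame on $\mathcal C_2$, and so is $G^\infty$ by (ii).

Finally, let $G^\infty(E^\infty(y,\bot))=(y,x)$. This is a fixed point of $G$, so $x=H(x,y)$ and $x\geq\mathit{Sol}(y)$. On the other hand, $\mathit{Sol}(y)$ is a fixed point of both $H(\cdot,y)$ and $J(\cdot,y)$, so it bounds all the iterates from above. Therefore $x=\mathit{Sol}(y)$.
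\end{proof}

\begin{theorem}[Values of coherent formulae]\label{thm:main}
Let $L$ be a finite PLTS with rational probabilities, and let $\psi$ be a guarded fuzzy formula, of any alternation depth, that is coherent at $s_0$. Then $\val_{L,s_0}(\psi)$ is an algebraic number, computable from $L$, $s_0$ and $\psi$. If the state-action pairs are divided between Max and Min, the resulting game has a value, which is also algebraic and computable.
\end{theorem}
\begin{proof}
We show that $F$ is definable. Fix a cut $u$ and $\delta\in D(u)$, and let $r_v=y_{\kappa(v)}$ for a vector $y\in[0,1]^K$. Label the nodes of the tree $Act^*$ independently. Each label has the following independent components:
\begin{itemize}
\item a state drawn from $\delta$;
\item for each pair $(s,a)$ with $|D(s,a)|=1$, a state drawn from its distribution;
\item for each $k\in K$, a bit that is $1$ with probability $y_k$.
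\end{itemize}
The label probabilities are polynomials in $y$ with rational coefficients.

We decode the labeled tree from the root down. The root stands for $u$, and its first component is $\omega(u)$. Suppose that the node $w$ has received a state $s$ at which $a$ is present. Then $wa$ stands for the next port, whose type is computed by the automaton of Lemma~\ref{lem:types}. If that port is not a choice, $wa$ receives the state in its own component $(s,a)$. If it is a choice of type $k$, decoding stops there, and bit $k$ of $wa$ says whether the port is in $B$.

The port for which a node stands depends only on the labels of its strict ancestors. So the decoded parts of $\omega$ and $B$, which are all that the local games can reach, have the joint law in the definition of $\Phi_u^\delta(r)$. The decoding and the condition $f_u(\omega,B)=1$ are expressible in MSO. By (R1) and Lemma~\ref{lem:nps}, $\Phi^\delta_u(r)$ is a definable function of $y$.

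Taking finite maxima and minima, and substituting $y_k=x_{\pri(k)}(k)$, shows that $F$ is definable. Hence so is the number $x^*$ in~(\ref{eqn:fix}). Quantifier elimination~\cite{tarski} shows that $x^*$ is algebraic, and yields a polynomial and an isolating interval for it. Theorem~\ref{thm:correct} identifies $x^*$ with the value.
\end{proof}

The computation of $x^*$ does not use coherence. For an arbitrary formula it therefore gives an upper bound on the probabilistic value.

\begin{corollary}[Decidability]\label{cor:dec}
Let $\phi$ be a state formula in which the argument of every $\val$ operator is coherent at every state of the finite PLTS $L$. Then it is decidable whether a given state satisfies $\phi$.
\end{corollary}
\begin{proof}
Evaluate the state subformulae at all states, from the innermost outwards, using Theorem~\ref{thm:main} at each $\val$ operator.
\end{proof}

By Theorem~\ref{thm:sep}, this contains the decidability theorem of~\cite{xpl}.

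\begin{example}[Model checking]
Return to Example~\ref{ex:odd}. No branch is good, so we can give every type priority~$1$. Every choice is visited by some proof: let $\Od$ follow the path to it, place subtrees satisfying $\Ev$ beside the path, and finish at $g$. Thus $\mathcal E(u)=\{\{\Od\}\}$ at all choices, and one variable $x$ suffices.

Start from $s$ or $t$ with equal probability, and expand every $t$. The generating function for the number of $s$-leaves of the resulting finite tree satisfies $G(x)=\frac12x+\frac12G(x)^2$, so $G(x)=1-\sqrt{1-x}$. Eve wins the local game for $\Od$ on this tree iff it is finite and has an odd number of leaves, whose ports all lie in $B$. This has probability $(G(x)-G(-x))/2$. The value at $s$ is therefore the least solution of
\[
x=\max\Bigl(\frac23,\ \frac12+\frac{\sqrt{1+x}-\sqrt{1-x}}4\Bigr),
\]
which is approximately $0.6838$.
\end{example}

%---------------------------------------------------------------------
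\section{Encoding Other Problems}\label{sec:enc}

\subsection{Regular Properties and Non-recursive Formulae}

A parity tree automaton can be written as a system of equations with one variable per state. Without choices, Theorem~\ref{thm:main} therefore specializes to the theorem of~\cite{nps}.

With a single scheduler, we can also allow (C1) to fail at finitely many choices, provided that (C2) holds. The choices at which (C1) fails form an effectively regular set by (R2), so we can compute a bound on their length. Unfold $L$ to that depth, and fix the scheduler there in each of the finitely many possible ways. The outcomes of each resulting system are copies of outcomes of $L$, so $\psi$ is coherent on it. The value on $L$ is the largest of the resulting values. This covers every formula without variables, since its plays reach only finitely many ports.

\subsection{Termination of Recursive MDPs}

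In~\cite[Sect.~5.2]{xpl}, a recursive MDP (RMDP) is translated into a PLTS. The actions $p$ and $n$ mark probabilistic and nondeterministic steps, $c$ marks a call, $r_i$ marks the continuation after a return through exit $i$, and $e_j$ marks exit $j$. Termination through exit $j$ is expressed by the least fixed point equations
\[
X_j=A_j\land\Bigl(\diam{e_j}\true\lor\diam pX_j\lor\diam nX_j\lor\bigvee_i(\diam cX_i\land\diam{r_i}X_j)\Bigr).
\]
We have added the proposition $A_j$, true in the components with at least $j$ exits, which does not change the meaning.

Suppose that every nondeterministic node lies in a component with one exit. At such a node, $X_j$ is settled for $j\geq2$, so only $X_1$ can cross a choice. The formula is then coherent. The other components may have any number of exits, and the two kinds of component may call each other recursively. Without a restriction on the RMDP, termination is undecidable~\cite{ey}.

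\subsection{Probabilistic Automata and the Limits of Decidability}

A \emph{connective} $\theta$ is a monotone Boolean function that depends on each of its $k\geq1$ arguments, with an action $a_i$ attached to argument $i$. A \emph{minterm} is a minimal set of arguments whose truth forces $\theta$ to be true. A \emph{maxterm} is a minimal set whose falsity forces $\theta$ to be false. Applying $\theta$ to $\chi_1,\dots,\chi_k$ gives the formula $\bigvee_M\bigwedge_{i\in M}\diam{a_i}\chi_i$, where $M$ ranges over the minterms.

For a set $\Gamma$ of connectives, $\mathrm{XPL}[\Gamma]$ consists of the guarded formulae and equations built from $\true$, $\false$, variables, case distinctions $(A\land\chi)\lor(\neg A\land\chi')$, and the connectives in $\Gamma$. Priorities are arbitrary. Game automata correspond to unary modalities together with conjunction and disjunction over two distinct actions.

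\begin{theorem}[Dichotomy]\label{thm:dich}
For a finite set $\Gamma$ of connectives, the following are equivalent.
\begin{enumerate}
\item[(a)] Given $L$, $s_0$, $\psi\in\mathrm{XPL}[\Gamma]$ and a rational $p$, it is decidable whether $\val_{L,s_0}(\psi)>p$.
\item[(b)] Every formula of $\mathrm{XPL}[\Gamma]$ is coherent at every state of every PLTS.
\item[(c)] No connective in $\Gamma$ attaches the same action to two arguments; or all connectives are conjunctions; or all are disjunctions; or only one action occurs in $\Gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:main} shows that (b) implies (a).

\smallskip\noindent\emph{(c) implies (b).}
A play that does not end inside a case distinction passes to the alternative selected by the current state. If no connective repeats an action, it follows that all plays crossing a given port have passed through the same variables, and cross it with the same formula. This gives (C1). If (C2) failed, K\"onig's lemma would give each of the two strategies an infinite play along the chain. These plays would have the same sequence of variables but different winners, which is impossible.

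In the other three cases we use Lemma~\ref{lem:joint}. If all connectives are conjunctions, Eve decides only at case distinctions, where a proof has no freedom. A play by which the refutation reaches a commonly visited port is then the joint play. Disjunctions are dual. With one action, the joint play can neither end nor leave the path before crossing that port.

\smallskip\noindent\emph{If (c) fails, so does (a).}
We first construct a \emph{mixer}. This is a formula $M(\chi_0,\chi_1)$ of $\mathrm{XPL}[\Gamma]$ with two placeholders, together with a finite acyclic PLTS without choices. That PLTS has an entry state and an exit state, and exactly one computation leads to the exit, with probability $1$. If we attach at the exit an outcome on which $\chi_i$ has truth value $z_i$, then $M(\chi_0,\chi_1)$ must hold at the entry with probability
\begin{equation}\label{eqn:mix}
\alpha+\beta(z_0+z_1),
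\end{equation}
for fixed rationals $\alpha\geq0$ and $\beta>0$. Actions not otherwise used lead to a dead state, so that $\diam b\true$ and $\diam b\false$ serve as constants. By substituting constants, we obtain $\diam b\chi$ for every action $b$ that occurs in $\Gamma$.

\emph{Case 1: some minterm or maxterm contains two arguments with the same action $a$.} Suppose that it is a minterm; for a maxterm, exchange $\land$ and $\lor$ in what follows. Substituting constants gives $\diam a\chi\land\diam a\chi'$. Some connective is not a conjunction, so it has a maxterm with at least two arguments, and gives $\diam b\chi\lor\diam{b'}\chi'$. Two distinct actions $e,e'$ occur in $\Gamma$. Put
\begin{align*}
M(\chi_0,\chi_1)={}&\diam a\bigl(\diam b\diam eA\lor\diam{b'}\diam{e'}\chi_0\bigr)\\
&\land\diam a\bigl(\diam b\diam e\neg A\lor\diam{b'}\diam{e'}\chi_1\bigr).
\end{align*}
Let the actions $ab'e'$ lead to the exit. Let the last step of $abe$ be a fair coin that decides $A$, and let all other steps be deterministic. Then~(\ref{eqn:mix}) holds with $\alpha=0$ and $\beta=\frac12$.

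\emph{Case 2: there is no such minterm or maxterm.} Take a connective with two arguments $z_0,z_1$ that have the same action $a$, and set its other $a$-arguments to false. The result still depends on each $z_i$, because a minterm containing $z_i$ contains no other $a$-argument. Any assignment to the arguments with other actions leaves one of the functions $0$, $1$, $z_0$, $z_1$. Indeed, $z_0\land z_1$ or $z_0\lor z_1$ would give a minterm or maxterm containing both. Hence each of $z_0$ and $z_1$ is left by some assignment.

Substitute $\chi_i$ for $z_i$, and fresh propositions $A_j$ for the arguments with other actions. Let $a$ lead to the exit. Let the other actions lead to random leaves, so that the $A_j$ hold independently with probabilities $\lambda_j$. The probability $\beta_i(\lambda)$ that the remaining function is $z_i$ is affine in each $\lambda_j$ and positive inside the cube. The difference $\beta_0-\beta_1$ is $1$ at one corner and $-1$ at another. Move from a rational interior point where it is positive to one where it is negative, changing one coordinate at a time. On one of these segments the difference vanishes at a rational point. This gives~(\ref{eqn:mix}).

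\emph{The reduction.} A \emph{simple} probabilistic automaton, in state $q$ on letter $\ell$, moves to one of two states $q^\ell_0,q^\ell_1$, possibly equal, according to a fair coin. Let $P_q(w)$ be the probability that it accepts the finite word $w$ from $q$. It is undecidable whether $P_q(w)>\frac12$ for some $w$, where $q$ is the initial state~\cite{go}.

Build a PLTS with start state $s$ and one copy of the mixer for each letter $\ell$. The entry of that copy is labeled $\ell$, and its exit is $s$. For one action $a$ of $\Gamma$, let $D(s,a)$ contain the point distribution on a state $\mathit{stop}$ and, for each $\ell$, the distribution
\[
\tfrac12\,\mathit{entry}_\ell+\tfrac{1-\alpha-\beta}2\,\mathit{win}+\tfrac{\alpha+\beta}2\,\mathit{lose}.
\]
Take least fixed point equations $X_q=\diam a\chi_q$, where $\chi_q$ is a nested case distinction. It is true at $\mathit{win}$, false at $\mathit{lose}$, true at $\mathit{stop}$ iff $q$ is accepting, and equal to $M(X_{q_0^\ell},X_{q_1^\ell})$ at $\mathit{entry}_\ell$.

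The path through a mixer is unique, so a scheduler selects one sequence $w$ of letters, either infinite or followed by $\mathit{stop}$. Let $v_q(w)$ be the resulting probability of $X_q$. By~(\ref{eqn:mix}),
\[
v_q(\ell w)-\tfrac12=\beta\Bigl(\tfrac12v_{q_0^\ell}(w)+\tfrac12v_{q_1^\ell}(w)-\tfrac12\Bigr).
\]
Thus $v_q(w)=\frac12+\beta^{|w|}(P_q(w)-\frac12)$ for finite $w$. Since $\beta\leq\frac12$, we get $v_q(w)=\frac12$ for infinite $w$. So $\val_{L,s}(X_q)>\frac12$ iff $P_q(w)>\frac12$ for some finite $w$.
\end{proof}

\begin{theorem}[Both clauses are needed]\label{thm:both}
Model checking is undecidable on the instances that satisfy (C2), and also on those that satisfy (C1).
\end{theorem}
\begin{proof}
The instances just constructed have only odd priorities, so they satisfy (C2).

For (C1), we use the fact that it is undecidable whether a probabilistic B\"uchi automaton with rational probabilities accepts some infinite word with positive probability~\cite{bbg}. We may assume that the automaton is complete and that all its states are reachable. Take a PLTS state $s_\ell$ for each letter $\ell$, and start at any one of them. On action $a$, the scheduler moves to the $s_{\ell'}$ of its choice. Action $b$ leads from $s_\ell$ to a random leaf, which records for each automaton state $q$ an independently drawn $\ell$-successor $q'$, by a proposition $A_{q,q'}$. Put
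\[
X=\diam aX\lor\bigvee_q\diam aY_q,\qquad
Y_q=\bigvee_{q'}\bigl(\diam bA_{q,q'}\land\diam aY_{q'}\bigr).
\]
The variable $Y_q$ has priority $2$ if $q$ is accepting, and all other priorities are $1$.

A refutation of $X$ must allow $X$ and every $Y_q$ to cross each $a$-port of its outcome. So (C1) holds. A scheduler selects an infinite word. By countable additivity, $X$ has positive probability iff some suffix of that word is accepted with positive probability from some state. All states are reachable, so the value of $X$ is positive iff the automaton accepts some word with positive probability.
\end{proof}

%---------------------------------------------------------------------
\section{Discussion and Future Work}\label{sec:concl}

Gorlin and Ramakrishnan~\cite{xpl,sepgpl} identified the obstacle that coherence addresses: different obligations on one subtree may call for different schedulers. Separability rules this out at every step, and leads to polynomial equations with maxima. Coherence imposes conditions only at choices, and leads to semi-algebraic equations.

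Mio~\cite{mio} characterized the values of stochastic meta-parity games by nested fixed points, under a set-theoretic hypothesis later removed in~\cite{gmms}. These games underlie the algorithm of Michalewski and Mio for game automata~\cite{mm}. Theorem~\ref{thm:correct} extends that kind of characterization from products and coproducts to monotone regular conditions on possibly infinite zones. Its auxiliary game, including the infimum construction in Step~3, is adapted from Martin's proof of Blackwell determinacy~\cite{martin}. For general regular objectives, branching games need not be determined~\cite{p14,ps16}.

Lemma~\ref{lem:nps} is a parametric form of the work of Niwi\'nski, Parys and Skrzypczak~\cite{nps}, and we claim no independent proof of their theorem. Stabilization of approximants up to null sets is used there and in~\cite{gmms}. The idea of reducing a tree language to local conditions and a condition on branches appears in the study of game automata by Facchini, Murlak and Skrzypczak~\cite{fms}. The meeting argument in Theorem~\ref{thm:sep} is related to the description of read-once functions by minterms and maxterms~\cite{readonce}. The new elements here are coherence, the reduction to certificates, the resulting theorem with schedulers, and the dichotomy.

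The dichotomy concerns fragments. For an individual formula, coherence is sufficient but not necessary for computability, and it depends on how the formula is written. We do not characterize the single formulae whose model checking problem is decidable. Conjunctions of reachability objectives, whose qualitative problems were studied by Etessami and Martinov~\cite{em}, are not coherent in general and are not covered. We have also not determined the complexity of deciding coherence or of computing the value.

\end{document}
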